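# When does a norm constraint make overfitting benign?

Claude

*Autonomous unpublished manuscript*

**A necessary and sufficient condition for arbitrary kernels and input laws**

**Reading guide.** A consistent predictor can be made to fit noisy data by adding a narrow correction at each observation. We prove a converse. Call a ball in a reproducing kernel Hilbert space *benign* if it contains predictors with vanishing training error and all such predictors are consistent. Theorem 2.1 gives a population-level condition that is necessary and sufficient for this property. It identifies the radius of the ball and shows that every fitting predictor in it is asymptotically a point-corrected smoother.

The theorem needs no independence, moment, eigenfunction, or conditioning assumption on the features. It assumes a bounded regression function that does not tend to zero, and sub-Gaussian noise with conditional variance bounded below. Errors are measured by the truncated squared loss, and the results are asymptotic.

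Sections 3 and 4 prove the two directions, with one matrix argument deferred to Appendix A. Section 5 gives a spectral form under an additional tail condition. Section 6 treats exact minimum-norm interpolation, for which we obtain a general necessary condition and, for well-conditioned Gram matrices, an equivalence.

## 1 The question raised by point correction

To reproduce noisy responses and still generalize, one can take a good estimate and repair its value at each training input. Szepesvári [2026] starts from this construction and designs a norm on polynomials whose minimum-norm interpolant imitates it. A small block of features carries the signal, and a large block supplies the repairs. Other positive results for kernel interpolation follow the same pattern, under assumptions such as independent features or a well-conditioned Gram matrix. Is the pattern forced once those assumptions are removed?

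> For which kernels and laws does a bound on the norm make every predictor that fits the data consistent? Must those predictors be point-corrected smoothers?

Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample from a law $P$ with input marginal $\mu$, and let $X\sim\mu$ be an independent test input. Write
$$f^\star(x)=\mathbb E[Y_1\mid X_1=x],\qquad \varepsilon_i=Y_i-f^\star(X_i),\qquad \sigma^2(x)=\mathbb E[\varepsilon_1^2\mid X_1=x].$$
Let $\mathcal H$ be a separable reproducing kernel Hilbert space (RKHS) of measurable functions, with $f(x)=\langle f,k_x\rangle$. The input space, $P$, and $\mathcal H$ may be fixed or may depend on $n$. We usually suppress this index. Throughout, for constants $c_0,M>0$ independent of $n$,
$$|f^\star|\le M,\qquad \int (f^\star)^2d\mu\ge c_0,\qquad \sigma^2\ge c_0,\qquad \mathbb E\big[e^{\varepsilon_1^2/M^2}\mid X_1\big]\le2. \tag{1.1}$$

The symbol $\|\cdot\|$ denotes the RKHS norm of a function or the Euclidean norm of a vector. Bold letters denote vectors of training values, and $K$ is the training Gram matrix. With $\ell(t)=\min\{1,t^2\}$, put
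$$|g|_\mu=\Big(\int\ell(g)\,d\mu\Big)^{1/2},\qquad |v|_n=\Big(\frac1n\sum_i\ell(v_i)\Big)^{1/2}.$$
Both quantities satisfy the triangle inequality. A sequence of predictors is *consistent* if $|f-f^\star|_\mu\to0$ in probability.[1]

**Definition 1.1 (Fits and benign radii).** Let $b_n>0$ be deterministic. A *fit* is a sequence of random elements $f\in\mathcal H$, possibly using additional randomness, such that
$$\|f\|\le(1+o_{\mathbb P}(1))\,b_n,\qquad |\mathbf f-\mathbf Y|_n\xrightarrow{\mathbb P}0.$$
The radius $b_n$ is *benign* if a fit exists and every fit is consistent.

No selection rule appears in this definition. At a benign radius, any optimizer that respects the constraint and drives the training error to zero succeeds.

We use one convention repeatedly. If finitely many convergence statements hold for every fixed value of a positive parameter, they also hold when that parameter tends to $0$, or to $\infty$, sufficiently slowly.

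## 2 The characterization

What would an efficient point correction look like inside $\mathcal H$? A *splitting* is a deterministic pair $(E,A)$ consisting of a subspace $E\subset\mathcal H$ and a measurable set $A$ with
$$\dim E=o(n),\qquad \mu(A)\to1.$$
Let $z_x$ be the projection of $k_x$ onto $E^\perp$, and set $h(x)=\|z_x\|^2$. The smallest squared norm of a function in $E^\perp$ that equals one at $x$ is $1/h(x)$. The density of the resulting cost, relative to the budget, is
$$\omega(x)=\frac{n\,\sigma^2(x)}{b_n^2\,h(x)}\ \text{ on }A,\qquad \omega(x)=0\ \text{ off }A.$$

**Theorem 2.1 (Characterization of benign radii).** *Assume (1.1). The radius $b_n$ is benign if and only if some splitting has the following four properties.*

**(C1) Cheap, invisible corrections.** *There are deterministic $u_x\in\mathcal H$, measurable in $x\in A$, with*
$$u_x(x)=1,\qquad \sup_{x\in A}h(x)\|u_x\|^2\le1+o(1),\qquad n\int_A\!\int_A\ell(u_y(x))\,d\mu(x)\,d\mu(y)\to0.$$

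**(C2) The corrections exhaust the budget.** *We have $h>0$ on $A$, and*
$$\int\omega\,d\mu\to1,\qquad \lim_{L\to\infty}\limsup_n\int_{\{\omega>L\}}\omega\,d\mu=0.$$

**(C3) The signal is cheap.** *Some deterministic $g\in\mathcal H$ satisfies $\|g\|=o(b_n)$ and $|g-f^\star|_\mu\to0$.*

**(C4) Cheap errors cannot be repaired for free.** *If a deterministic $d\in\mathcal H$ satisfies $\|d\|=o(b_n)$ and $|\sqrt\omega\,d|_\mu\to0$, then $|d|_\mu\to0$.*

*When these properties hold, every fit satisfies*
$$\Big\|f-g-\sum_{i:X_i\in A}\varepsilon_i\,u_{X_i}\Big\|=o_{\mathbb P}(b_n). \tag{2.1}$$

None of the four conditions mentions a sample matrix. Equation (2.1) says that all fits are asymptotically the same point-corrected smoother, with correction shapes fixed before the data arrive. The radius is determined by a harmonic average:
$$b_n^2\sim n\int_A\frac{\sigma^2(x)}{h(x)}\,d\mu(x). \tag{2.2}$$
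Condition (C4) is automatic when $\omega(X)$ is bounded away from zero in probability. It matters when corrections are much cheaper in one region than in another. Example 6.2 shows that it cannot be omitted.

Does success on one noisy problem say anything about other problems? The regression function enters the criterion only through (C3), so it says a great deal.

**Corollary 2.2 (Uniqueness and transfer).** *Any two benign radii for the same problem have ratio tending to one. Suppose further that $P$ and $\mathcal H$ are fixed, that $\mathcal H$ is dense in $L^2(\mu)$, and that a benign radius exists. Then a benign radius exists for every fixed law satisfying (1.1) whose input marginal has a density with respect to $\mu$ bounded above and away from zero.*

*Proof.* Uniqueness follows from the lower bound (3.4) below, applied to each radius in turn. For the second claim, keep $E$, $A$, and $u_x$, and define the new radius by (2.2). The radius, the function $\omega$, and the input law change by bounded factors. Hence (C1), (C2), and (C4) persist. Since $h(x)\le\|k_x\|^2$, the radius tends to infinity, and density gives (C3). □

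The conditions are unchanged when the norm and $b_n$ are multiplied by the same number. **In Sections 3 and 4 we therefore take $b_n^2=n$.**

## 3 Why the condition is sufficient

How much norm must a predictor spend on the noise? For $\eta>0$, write
$$B=(K+\eta I)^{-1},\qquad r(v)=\sum_i(Bv)_i\,k_{X_i}.$$
Thus $r(v)$ is ridge regression applied to $v$, and its training residual is $\eta Bv$.

**Lemma 3.1 (The cost of the noise).** *Fix $\eta>0$. If $\|f\|^2=O_{\mathbb P}(n)$ and $|\mathbf f-\mathbf Y|_n\to0$ in probability, then*
$$\|f\|^2=\|f-r(\varepsilon)\|^2+\varepsilon^\top B\varepsilon+\eta\|B\varepsilon\|^2+o_{\mathbb P}(n). \tag{3.1}$$*Moreover,*
$$\varepsilon^\top B\varepsilon=\sum_i\sigma^2(X_i)B_{ii}+o_{\mathbb P}(n), \tag{3.2}$$
*and every finite-dimensional $E$ satisfies*
$$\sum_i\Big(\frac1{h(X_i)+\eta}-B_{ii}\Big)_+\le\frac{\dim E}{\eta}. \tag{3.3}$$
*The same statements hold when $B$ and $r$ use only the first $n-1$ observations.*

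*Proof.* There is a deterministic $\delta\to0$ such that, with probability tending to one,
$$\mathbf f=\mathbf f^\star+\varepsilon+e+e',\qquad \|e\|_\infty\le\delta,\qquad |\operatorname{supp}e'|\le\delta n.$$
Since $\|B\|\le1/\eta$, both $(\mathbf f^\star)^\top B\varepsilon$ and $e^\top B\varepsilon$ are $o_{\mathbb P}(n)$.

The entries of $e'$ may be arbitrarily large. However, $\|B\mathbf f\|\le\|f\|/\sqrt\eta$, so $\|Be'\|=O_{\mathbb P}(\sqrt n)$. The vector $Be'$ lies in one of $e^{o(n)}$ subspaces of dimension $o(n)$, all determined by the inputs. Their unit spheres have $\frac12$-nets of total size $e^{o(n)}$. A sub-Gaussian union bound shows that the largest projection of $\varepsilon$ onto these subspaces is $o_{\mathbb P}(\sqrt n)$. Therefore
$$\langle f,r(\varepsilon)\rangle=\mathbf f^\top B\varepsilon=\varepsilon^\top B\varepsilon+o_{\mathbb P}(n).$$
Together with $\|r(\varepsilon)\|^2=\varepsilon^\top B\varepsilon-\eta\|B\varepsilon\|^2$, this proves (3.1).

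The conditional variance of $\varepsilon^\top B\varepsilon$ is $O(\|B\|_F^2)=O(n)$, which gives (3.2).

For (3.3), let $H$ be the Gram matrix of the vectors $z_{X_i}$. The matrix $(H+\eta I)^{-1}-B$ is positive semidefinite, has rank at most $\dim E$, and has norm at most $1/\eta$. Take its trace and use $((H+\eta I)^{-1})_{ii}\ge1/(h(X_i)+\eta)$. □

We next check that the functions in (C1) act as point corrections. Set $u_x=0$ off $A$.

**Lemma 3.2 (Point correction inside the space).** *Assume (C1) and $\int\|u_x\|^2d\mu<\infty$. Let $a$ be a deterministic, uniformly bounded function. With independent inputs $X_i'\sim\mu$, define*
$$U_a=\sum_i\Big[(\varepsilon_i+a(X_i))u_{X_i}-a(X_i')u_{X_i'}\Big].$$
*Then $|U_a|_\mu\to0$ and $|\mathbf U_a-\varepsilon-\mathbf a|_n\to0$ in probability. Also $\mathbb EU_a=0$ and*
$$\mathbb E\|U_a\|^2\le n\int(\sigma^2+2a^2)\|u_x\|^2\,d\mu.$$

*Proof.* The summands are independent and centered, which gives the moment statements. By (C1),
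$$\sum_i\big(u_{X_i}(X)^2+u_{X_i'}(X)^2\big)\xrightarrow{\mathbb P}0.$$
Condition on $X$ and on the unordered pairs $\{X_i,X_i'\}$. The summands of $U_a(X)$ remain independent and centered. Their total variance is at most a constant times the displayed sum. Hence $U_a(X)\to0$ in probability, and so does $|U_a|_\mu$.

The same argument applies at $X_i$ after the $i$th summand is removed. That summand contributes $\varepsilon_i+a(X_i)+o_{\mathbb P}(1)$. Exchangeability gives the training statement. □

The last lemma uses a standard consequence of the pseudo-dimension covering bound and Dudley's entropy integral [Anthony and Bartlett, 1999; Ledoux and Talagrand, 1991]. A linear class of dimension $D$, clipped to a fixed interval, has Rademacher complexity $O(\sqrt{D/n})$ on any $n$ points.

**Lemma 3.3 (Cheap functions generalize).** *Let $\dim E=o(n)$. If a random $d\in\mathcal H$ satisfies $\|d\|^2=o_{\mathbb P}(n)$ and $|\mathbf d|_n=o_{\mathbb P}(1)$, then $|d/\sqrt{1+h}|_\mu=o_{\mathbb P}(1)$.*

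*Proof.* Choose $\delta\to0$ so that $\|d\|^2\le\delta n$ with probability tending to one. The Gram matrix of the vectors $z_{X_i}/\sqrt{1+h(X_i)}$ has trace at most $n$. It therefore has at most $\sqrt\delta\,n$ eigenvalues above $\delta^{-1/2}$.

For $\|d\|^2\le\delta n$, all the sample vectors of $d/\sqrt{1+h}$ consequently lie within distance $\delta^{1/4}\sqrt n$ of one subspace of dimension at most $\dim E+\sqrt\delta\,n$. By the preceding fact and contraction, the class of functions $\ell(d/\sqrt{1+h})$ has Rademacher complexity $o(1)$. Symmetrization gives uniform convergence over this class. For the given $d$, the empirical mean is at most $|\mathbf d|_n^2$. □

*Proof of sufficiency in Theorem 2.1.* Suppose that $\|f\|^2=O_{\mathbb P}(n)$ and that $f$ has vanishing training error. Lemma 3.1 and the law of large numbers give
$$\frac{\|f\|^2}{n}\ge\int\frac{\sigma^2}{h+\eta}\,d\mu-o_{\mathbb P}(1)$$
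for each fixed $\eta>0$. Letting $\eta\downarrow0$ and using (C2), we obtain
$$\|f\|^2\ge n-o_{\mathbb P}(n). \tag{3.4}$$

Put $f^\circ=g+U_0$. By Lemma 3.2, it is consistent, its training error vanishes, and $\mathbb E\|f^\circ\|^2\le n+o(n)$. This expectation bound and (3.4) imply $\|f^\circ\|^2/n\to1$ in probability. Thus $f^\circ$ is a fit.

Let $f$ be any fit. The midpoint of $f$ and $f^\circ$ also satisfies (3.4), so
$$\|f-f^\circ\|^2=2\|f\|^2+2\|f^\circ\|^2-4\Big\|\frac{f+f^\circ}2\Big\|^2=o_{\mathbb P}(n).$$
This proves (2.1).

Apply Lemma 3.3 to $d=f-f^\circ$. Since $\omega(1+h)\le\omega+\sigma^2$ is bounded in $\mu$-probability, $|\sqrt\omega\,d|_\mu\to0$ in probability. Condition (C4) extends to random sequences: a failure would supply, along a subsequence, realizations violating (C4). Hence $|d|_\mu\to0$ in probability, and $f$ is consistent. □

## 4 Why the condition is necessary

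How can deterministic corrections be extracted from the success of an unspecified fit? We first show that ridge regression barely transmits noise. Its weights then reveal both blocks.

For $0\le\eta\le1$, let $w^{(j)}(x)\in\mathbb R^j$ attain
$$t_j(x)=\min_{\alpha}\Big\{\Big\|k_x-\sum_{i\le j}\alpha_ik_{X_i}\Big\|^2+\eta\|\alpha\|^2\Big\},\qquad s_j(x)=t_j(x)+\eta.$$
These are the prediction weights of ridge regression on the first $j$ inputs. Also, $1/B_{ii}$ has the law of $s_{n-1}(X)$. When $\eta=0$, assume that the Gram matrix of $n+1$ inputs is almost surely invertible.

**Proposition 4.1 (Small weights force two blocks).** *Let $\eta=\eta_n\in[0,1]$. Suppose that $\|w^{(n-1)}(X)\|$, $\|w^{(n)}(X)\|$, and $\eta/s_{n-1}(X)$ tend to zero in probability.*

*For all large $n$, there is a set of values of $(X_1,\dots,X_{n-1})$ of probability at least $2/3$ with the following property. Any sequence of choices $(x_1,\dots,x_{n-1})$ from these sets yields a splitting and functions $u_y$ that satisfy (C1) and*
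$$\sup_{y\in A}h(y)\|u_y\|_*^2\le1+o(1),\qquad\text{where }\ \|v\|_*^2=\|v\|^2+\sum_{i<n}v(x_i)^2. \tag{4.1}$$
*If also $s_{n-1}(X)=O_{\mathbb P}(1)$, the sets and the splitting can be chosen so that, in addition,*
$$h(X)=O_{\mathbb P}(1),\qquad n\Lambda\to0,\qquad\text{where }\ \Lambda=\sup_{v\perp E,\ \|v\|\le1}\int_Av^2\,d\mu. \tag{4.2}$$

Appendix A proves the proposition.

*Proof of necessity in Theorem 2.1.* Let $f$ be a fit.

**Step 1: replace the noise.** Given the inputs, draw a copy $\varepsilon'$ of $\varepsilon$ independently of $(\varepsilon,f)$. Put
$$G=f-r(\varepsilon),\qquad f'=G+r(\varepsilon').$$
For fixed $\eta$, conditional variance bounds give
$$\langle G,r(\varepsilon')\rangle=o_{\mathbb P}(n),\qquad \|r(\varepsilon')\|^2=\|r(\varepsilon)\|^2+o_{\mathbb P}(n).$$
Let $\eta=\eta_n\to0$ so slowly that these relations, (3.1), and (3.2) remain valid, with both $n$ and $n-1$ observations.

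Equation (3.1) now gives $\|f'\|^2\le\|f\|^2+o_{\mathbb P}(n)$. It also gives $\|\eta B\varepsilon\|^2=O_{\mathbb P}(\eta n)$, and the same bound holds for $\varepsilon'$ by equality in law. Since
$$\mathbf f'-\mathbf f^\star-\varepsilon'=(\mathbf f-\mathbf Y)+\eta B\varepsilon-\eta B\varepsilon',$$
the function $f'$ is a fit for the sample with responses $\mathbf f^\star+\varepsilon'$. Both $f$ and $f'$ are therefore consistent, and
$$w^{(n)}(X)^\top(\varepsilon-\varepsilon')=f(X)-f'(X)\xrightarrow{\mathbb P}0.$$
Given all inputs, this sum has second moment at least $2c_0\|w^{(n)}(X)\|^2$ and fourth moment $O(\|w^{(n)}(X)\|^4)$. The Paley–Zygmund inequality implies $\|w^{(n)}(X)\|\to0$ in probability. The argument also applies to $w^{(n-1)}$, because one observation contributes at most $1/n$ to $|\cdot|_n^2$.

It follows that $|r(\varepsilon)|_\mu\to0$ in probability, so $G$ is consistent. Moreover,
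$$\|G\|^2+\sum_i\sigma^2(X_i)B_{ii}\le n+o_{\mathbb P}(n). \tag{4.3}$$
The average of the numbers $\eta B_{ii}\in[0,1]$ thus tends to zero. By exchangeability, $\eta/s_{n-1}(X)\to0$ in probability. Proposition 4.1 applies.

**Step 2: fix the corrections and the signal.** Define
$$Z_n(\delta)=\sup\Big\{|d|_\mu:\ \|d\|^2+\sum_{i<n}d(X_i)^2<\delta n\Big\}.$$
If $\delta_n\to0$, adding any such $d$ to $f$ produces another fit.[2] Hence $Z_n(\delta_n)\to0$ in probability for every $\delta_n\to0$.

We can therefore choose $\delta^{(j)}>0$ with $\limsup_n\mathbb EZ_n(\delta^{(j)})<4^{-j}$ for every $j\ge1$. Next choose $j_n\to\infty$ with
$$\mathbb E\sum_{j\le j_n}2^jZ_n(\delta^{(j)})\le1.$$
With probability at least $1/2$, this sum is at most two. Choose $(x_1,\dots,x_{n-1})$ in that event and in the set supplied by Proposition 4.1. We obtain (C1), (4.1), and
$$\|v\|_*^2=o(n)\quad\Longrightarrow\quad|v|_\mu\to0. \tag{4.4}$$
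The points $x_i$ are now deterministic, and the training sample is again random.

For fixed $\theta>0$, eventually $B\succeq(K+\theta I)^{-1}$. Equations (3.3) and (4.3) give
$$\frac{\|G\|^2}n+\int\frac{\sigma^2}{h+\theta}\,d\mu\le1+o_{\mathbb P}(1).$$
Let $\theta\to0$ slowly. Then $\mu(h<\sqrt\theta)\to0$, so we may remove this set from $A$. On the remaining set, $1/h\le(1+\sqrt\theta)/(h+\theta)$. Choosing a realization $g$ of $G$, we get
$$|g-f^\star|_\mu\to0,\qquad \frac{\|g\|^2}n+\int\omega\,d\mu\le1+o(1). \tag{4.5}$$

**Step 3: rule out a spare budget.** We claim that
$$\int_{A'}\omega\,d\mu\to1\quad\text{whenever }A'\subset A\text{ and }\mu(A')\to1. \tag{4.6}$$
Otherwise, along a subsequence, this integral equals $\gamma_n\le1-c$ for some $c>0$. Restrict the corrections to $A'$, and consider
$$f_t=(1-t)g+U_{tf^\star},\qquad 0<t<\min\{1,1/M\}.$$
This predictor shrinks the signal and repairs the resulting training errors. By Lemma 3.2 and (4.5),
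$$\frac{\mathbb E\|f_t\|^2}n\le(1-t)^2(1-\gamma_n)+\gamma_n+Ct^2+o(1)\le1-ct+Ct^2+o(1),$$
where $C$ depends only on $c_0$ and $M$.

For small fixed $t$, Markov's inequality gives $\mathbb P(\|f_t\|^2\le n)\ge ct/2$ for large $n$ in the subsequence. The training error of $f_t$ vanishes, but $|f_t-f^\star|_\mu\ge t\sqrt{c_0}-o_{\mathbb P}(1)$. Using $f_t$ on this event and subsequence, and $f$ otherwise, gives an inconsistent fit. This contradiction proves (4.6).

Taking $A'=A$ in (4.6) and using (4.5) gives (C3) and $\int\omega\,d\mu\to1$. Taking $A'=A\cap\{\omega\le L_n\}$ for arbitrary $L_n\to\infty$ gives the rest of (C2).

**Step 4: verify (C4).** Let $d$ satisfy its hypotheses. Choose $A'\subset A$ with $\mu(A')\to1$ and $\sup_{A'}\omega d^2\to0$. With the corrections restricted to $A'$, put
$$V=\sum_i\big[d(X_i)u_{X_i}-d(X_i')u_{X_i'}\big].$$
By (4.1), $\mathbb E\|V\|_*^2=o(n)$. Hence (4.4) gives $|V|_\mu\to0$ in probability.

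The same conclusion holds for $V-d(X_i)u_{X_i}$, which is independent of $X_i$. Therefore $|\mathbf d-\mathbf V|_n\to0$ in probability, and $f+d-V$ is a fit. Its consistency, together with that of $f$, forces $|d|_\mu\to0$. □

## 5 When do eigenvalues describe the condition?

Can the corrections be written down explicitly? They can when their costs have a common scale. Put $\kappa_n=n/b_n^2$, and define $\Lambda$ as in (4.2). It is the largest eigenvalue of the second block on $A$. Consider the condition
$$n\Lambda=o(\kappa_n),\qquad h(X)=O_{\mathbb P}(\kappa_n). \tag{5.1}$$
When $\int\|k_x\|^2d\mu<\infty$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\int k_x\otimes k_x\,d\mu$.

**Theorem 5.1 (Spectral form).** *Assume (1.1).*

*(a) If a splitting satisfies (5.1), (C2), and (C3), then $b_n$ is benign, and one may take $u_x=z_x/h(x)$.*

*(b) Conversely, such a splitting exists whenever $b_n$ is benign, $\int\|k_x\|^2d\mu<\infty$, and*
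$$\sum_{j>\theta n}\lambda_j=O(\kappa_n)\quad\text{for every fixed }\theta>0. \tag{5.2}$$

Condition (5.2) says that the classical Rademacher bound $b_n(\sum_{j>\theta n}\lambda_j/n)^{1/2}$ for the tail of the ball stays bounded. It need not tend to zero.

*Proof.* Rescale so that $\kappa_n=1$. For (a), the proposed corrections satisfy $h(x)\|u_x\|^2=1$ and
$$n\int_A\!\int_Au_y(x)^2\,d\mu(x)\,d\mu(y)\le n\Lambda\int_A\frac{d\mu}{h}\to0.$$
Thus (C1) holds. Since $h(X)=O_{\mathbb P}(1)$, the variable $\omega(X)$ is bounded away from zero in probability, which gives (C4).

For (b), apply (3.3) to the leading $\lfloor\theta n\rfloor$ eigenvectors, with ridge $\gamma\ge1$. Use any $\eta\le1$ in the definition of $s_{n-1}$. An index with $h(X_i)\le\gamma$ and leave-one-out value $s_{n-1}>4\gamma$ contributes at least $1/(4\gamma)$ to (3.3). Exchangeability and Markov's inequality give
$$\mathbb P\big(s_{n-1}(X)>4\gamma\big)\le4\theta+\frac1\gamma\sum_{j>\theta n}\lambda_j. \tag{5.3}$$
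Hence $s_{n-1}(X)=O_{\mathbb P}(1)$. Run the necessity proof with the splitting supplied by the last part of Proposition 4.1. □

For example, suppose that $E$ consists of the leading $m$ eigenvectors and that $h$ is comparable to its mean. Taking $A$ to be the whole space, (5.1) becomes the familiar effective-rank requirement $\sum_{j>m}\lambda_j\gg n\lambda_{m+1}$.

The polynomial norm of Szepesvári [2026] gives a concrete instance. Take uniform inputs on $[-1,1]$, and let $E$ be the block of $m$ Legendre features. For $D\ge16m$ Chebyshev features, Appendix 9.B there gives $1/8\le h\le2$ and $\Lambda\le\pi/(2D)$. Every fixed law with these inputs that satisfies (1.1) therefore has a benign radius whenever
$$m\to\infty,\qquad m/n\to0,\qquad D/n\to\infty.$$
Here (C3) holds for the Legendre projection of $f^\star$.

### 5.1 The price of a larger radius

What happens when the optimizer spends more norm than it needs?

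**Proposition 5.2 (A sharp bound for larger norms).** *Under the assumptions of Theorem 5.1(a), suppose that $\|f\|=O_{\mathbb P}(b_n)$ and $|\mathbf f-\mathbf Y|_n=o_{\mathbb P}(1)$. For every fixed $T>0$,*
$$\int\frac{\omega}{\sigma^2}\min\{T,(f-f^\star)^2\}\,d\mu\le\frac{\|f\|^2}{b_n^2}-1+o_{\mathbb P}(1). \tag{5.4}$$
*For every fixed $t$ and $T\ge t^2M^2$, asymptotic equality holds for some such $f$ with $|f-(1-t)f^\star|_\mu=o_{\mathbb P}(1)$.*

If $h$ and $\sigma$ are constant, norm $\alpha b_n$ thus permits truncated excess risk at most $(\alpha^2-1)\sigma^2+o_{\mathbb P}(1)$.

*Proof.* Take $b_n^2=n$, and put $d=f-f^\circ$. Applying (3.4) to $f^\circ+sd$ for small positive and negative $s$ gives $\langle f^\circ,d\rangle=o_{\mathbb P}(n)$. Hence $\|f\|^2=n+\|d\|^2+o_{\mathbb P}(n)$.

Fix $L>1$. Let $A_L=A\cap\{L^{-1}\le h\le L\}$, put $z_i=z_{X_i}\mathbb I\{X_i\in A_L\}$, and define
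$$Z=\sup_{\|\alpha\|_\infty\le1}\sum_{i\ne j}\alpha_i\alpha_j\langle z_i,z_j\rangle.$$
For a uniformly random subset $J$ of the indices, write $v_\alpha=\sum_{i\in J}\alpha_iz_i$. Then
$$Z\le4\,\mathbb E_J\sup_\alpha\sum_{j\notin J}|\langle v_\alpha,z_j\rangle|,\qquad \|v_\alpha\|^2\le nL+Z.$$
Condition on $J$ and its inputs. Each summand has mean at most $\sqrt\Lambda\|v_\alpha\|$. With independent signs $\epsilon_j$, symmetrization and contraction bound the expected supremum of the centered sum by
$$2\,\mathbb E\sum_{i\in J}\Big|\sum_{j\notin J}\epsilon_j\langle z_i,z_j\rangle\Big|\le2n\sqrt{n\Lambda L}.$$
Thus $\mathbb EZ/n\le4\sqrt{n\Lambda(L+\mathbb EZ/n)}+8\sqrt{n\Lambda L}$, which implies $\mathbb EZ=o(n)$.

Write $d=F+v$ with $F\in E$ and $v\perp E$. For $X_i\in A_L$, obtain $\alpha_i$ by clipping $v(X_i)$ to $[-\sqrt T,\sqrt T]$ and dividing by $h(X_i)$. Set the other coefficients to zero. Then
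$$\|v\|^2\ge2\sum_i\alpha_iv(X_i)-\Big\|\sum_i\alpha_iz_i\Big\|^2\ge\sum_{X_i\in A_L}\frac{\min\{T,v(X_i)^2\}}{h(X_i)}-TL^2Z.$$
Since $|\mathbf d|_n=o_{\mathbb P}(1)$, we may replace $v$ by $F$ in the last sum at cost $o_{\mathbb P}(n)$. Uniform convergence over the clipped space $E$ replaces the sum by $n$ times its integral. Finally, $\int_Av^2d\mu\le\Lambda\|v\|^2=o_{\mathbb P}(1)$, so $F$ may be replaced by $f-f^\star$ in that integral. Letting $L\to\infty$ and using (C2) proves (5.4).

For sharpness, restrict $A$ to $\{h\ge1/L_n\}$, where $L_n\to\infty$ and $n\Lambda L_n\to0$. Put
$$V=\sum_{X_i\in A}\big(\varepsilon_i+tf^\star(X_i)\big)\frac{z_{X_i}}{h(X_i)}.$$
The mean of one summand has squared norm $O(\Lambda L_n)$, so
$$\mathbb E\|V\|^2=n\int_A\frac{\sigma^2+t^2(f^\star)^2}{h}\,d\mu+o(n).$$
The function $V$ and its leave-one-out versions have expected squared $L^2(A)$ norm $O(n\Lambda)$. Thus $f=(1-t)g+V$ has vanishing training error and the stated population limit. The expectation bound and (5.4) give asymptotic equality. □

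## 6 What follows for minimum-norm interpolation?

Does the exact minimum-norm interpolant need the same mechanism? Assume that the Gram matrix of $n+1$ inputs is almost surely invertible. Say that minimum-norm interpolation is consistent if it is consistent when trained on $n$ observations and when trained on $n-1$. For fixed $P$ and $\mathcal H$, these are the same requirement.

**Theorem 6.1 (The exact interpolant).** *Assume (1.1) and the invertibility just stated.*

*(a) If minimum-norm interpolation is consistent, then some splitting satisfies (C1).*

*(b) Suppose that $\int\|k_x\|^2d\mu<\infty$ and that numbers $\kappa_n>0$ satisfy (5.2) and $\mathbb P(K\succeq\kappa_nI)\to1$. Suppose also that some deterministic $g$ satisfies $\|g-f^\star\|_{L^2(\mu)}\to0$ and $\|g\|^2=o(n/\kappa_n)$. Then minimum-norm interpolation is consistent if and only if a benign radius exists.*

*Proof.* For (a), interpolate two conditionally independent response vectors on the same inputs. The difference of the predictors tends to zero. The Paley–Zygmund argument of Step 1 shows that the weights vanish. Apply Proposition 4.1 with $\eta=0$.

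For (b), rescale so that $\kappa_n=1$. If the interpolant is consistent, (5.3) and Proposition 4.1 give a splitting satisfying (4.2). With probability tending to one, all $B_{ii}\le1$. Equation (3.3), with ridge $1/4$, then implies $\mu(h<1/2)\to0$. Remove that set from $A$ and define $b_n$ by (2.2). We have $b_n^2\asymp n$, and Theorem 5.1(a) applies.

Conversely, let $b_n$ be benign. By (5.3) and (3.2), with ridge one, $\varepsilon^\top B\varepsilon\ge cn$ with probability bounded away from zero, for some $c>0$. Equation (3.1) therefore excludes $b_n^2=o(n)$ along any subsequence.

Rescale again so that $b_n^2=n$. Then $\|g\|^2=o(n)$, and $K\succeq c'I$ with probability tending to one for some $c'>0$. On this event, the interpolant satisfies
$$\|\widehat f\|\le\|g\|+\frac{\|\mathbf f^\star-\mathbf g\|}{\sqrt{c'}}+\sqrt{(1+\eta/c')\,\varepsilon^\top(K+\eta I)^{-1}\varepsilon}.$$
The first two terms are $o_{\mathbb P}(\sqrt n)$. Applying (3.1) to a fit bounds the quadratic form by $n+o_{\mathbb P}(n)$. Letting $\eta\downarrow0$ shows that $\widehat f$ is a fit. The interpolant of $n-1$ observations has no larger norm and is also a fit. Both are consistent. □

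Can a radius be benign when the classical bound diverges? Can the interpolant succeed when no radius is benign? One example answers both questions.

**Example 6.2 (Two correction costs).** Let the input space be $\{0,1,\dots,2n^3\}$, with $\mu$ uniform on its nonzero elements. Take $Y=1+\mathcal N(0,1)$ and
$$k(x,y)=1+v(x)\mathbb I\{x=y\},$$
where $v(0)=0$, $v=1$ at positive even inputs, and $v=n$ at odd inputs.

Let $E$ be the constants, $A=\{x\ne0\}$, and $u_x=\mathbb I_{\{x\}}$. Then $h=v$, and (C1)–(C3) hold with $b_n^2=n/2$. Since $\Lambda=1/(2n^2)$, every function of norm $o(b_n)$ is asymptotically constant in $L^2(\mu)$. The even inputs determine this constant, which gives (C4). The radius is benign, although the sums in (5.2) have order $n$ and $\kappa_n=2$.

Now add $\mathbb I\{x\text{ and }y\text{ are odd}\}$ to the kernel. The indicator of the unobserved odd inputs vanishes on the sample and has squared norm at most two. Fitting the even responses requires $b_n\to\infty$, so adding this indicator to a fit gives another fit. No radius is benign. Yet (C1)–(C3) still hold with the same corrections and radius once the indicator of the odd inputs is added to $E$, because then $h\le v$ and $h/v\to1$ uniformly on $A$.

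The minimum-norm interpolant remains consistent. With probability tending to one, the inputs are distinct. Its prediction off the sample is then $\beta+\beta'\mathbb I\{x\text{ is odd}\}$, where $(\beta,\beta')$ minimizes
$$\beta^2+(\beta')^2+\sum_{X_i\text{ even}}(Y_i-\beta)^2+\frac1n\sum_{X_i\text{ odd}}(Y_i-\beta-\beta')^2.$$
The two normal equations give $\beta\to1$ and $\beta'\to0$ in probability.

## 7 What the results establish

How much of the original question is settled? Under (1.1), Theorem 2.1 settles when an RKHS norm constraint alone guarantees benign overfitting in truncated loss. Dependence, heavy tails, and irregular eigenfunctions create no further mechanism. Whenever the guarantee holds, deterministic point corrections exist, and a block of dimension $o(n)$ accounts for their cost.

The results do not determine the benign set of exact minimum-norm interpolation for every kernel. Theorem 6.1 gives a general necessary condition, but its equivalence needs additional assumptions, and Example 6.2 shows that the two notions can differ. We also obtain no convergence rates, no guarantee for unclipped squared risk, and no statement about learned features.

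## 8 Take-home messages

What should one check when a norm bound is offered as the reason that overfitting is harmless?

- The space must contain nearly optimal corrections that are collectively invisible at a fresh input.
- The noise must use asymptotically the whole budget, and the signal a vanishing part.
- The relevant cost is an average of $\sigma^2/h$. Replacing $h$ by its mean can give the wrong order.
- A region where corrections are unusually cheap can hide errors, even when the exact minimizer succeeds.

## Endnotes

1. **Clipping.** Consistency in $L^2(\mu)$ implies the consistency used here. Conversely, our notion implies that the predictor clipped to $[-M,M]$ has vanishing expected squared excess risk.

2. **Measurability.** Separability makes $x\mapsto k_x$ measurable. The supremum defining $Z_n$ may be taken over a countable dense subset of $\mathcal H$, which also supplies measurable approximate maximizers.

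## Bibliographical notes

Which ideas come from earlier work?

The point-correction viewpoint and the polynomial example come from Szepesvári [2026, Proposition 9.2.1 and Theorem 9.3.1]. The decomposition into a simple predictor and a spiky remainder is a central theme of Bartlett, Montanari, and Rakhlin [2021]. Haas et al. [2023] build it into a kernel. Our contribution is to derive this structure from the success of the fits and to identify the exact accompanying conditions.

Bartlett et al. [2020] characterize benign linear regression through effective ranks, assuming independent sub-Gaussian coordinates. Tsigler and Bartlett [2023] replace independence in their upper bounds by control of a tail Gram matrix. McRae et al. [2022] and Barzilai and Shamir [2024] give related sufficient conditions for structured features and kernels. The spectral classification of Mallinar et al. [2022] uses a Gaussian-design prediction. Theorem 2.1 needs none of these assumptions in either direction. It concerns all fits in a ball and uses truncated loss, so it does not replace the finite-sample bounds in those papers.

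Nagarajan and Kolter [2019] questioned whether uniform convergence can explain generalization by interpolating predictors. The closest positive results are those of Zhou, Sutherland, and Srebro [2020] and Koehler et al. [2021], who control all low-norm interpolants for Gaussian data. Definition 1.1 follows their viewpoint, and the expression $(\alpha^2-1)\sigma^2$ appears in the first of these papers. Zhou et al. [2023] find an input-dependent weighted loss when a Gaussian tail is scaled by a function of the leading features. Proposition 5.2 extends this phenomenon to arbitrary features satisfying its population conditions.

Haas et al. [2023] and Karhadkar et al. [2026] prove negative results in Sobolev spaces. Barzilai and Shamir [2026] and Kur and Bizeul [2026] study norms that are not induced by an inner product, which we do not treat. Leave-one-out identities, decoupling, symmetrization, and contraction are classical tools.

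## Appendix A: Why small weights force two blocks

How does a statement about $n$ observations produce a subspace of dimension $o(n)$? Small weights make the dual vectors of the Gram matrix nearly orthogonal. Most observations can then be deleted with little effect on the remaining residuals.

*Proof of Proposition 4.1.*

**Deleting most observations.** Let $Q$ be the inverse of the Gram matrix of $n+1$ inputs, with $\eta$ added to its diagonal. For $j\ne i$, the leave-one-out weights are $w_{ij}=-Q_{ij}/Q_{ii}$. Choose positive $\zeta\to0$ with
$$\mathbb P(\|w^{(n)}(X)\|^2>\zeta)\le\zeta.$$
Call $i$ good if $\sum_{j\ne i}w_{ij}^2\le\zeta$.

Take unit vectors $\nu_i$ with $\langle\nu_i,\nu_j\rangle=Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$. For $i\ne j$,
$$\langle\nu_i,\nu_j\rangle^2=w_{ij}w_{ji}\le\tfrac12(w_{ij}^2+w_{ji}^2).$$
The Gram matrix of the good vectors is therefore within $\sqrt{(n+1)\zeta}$ of the identity in Frobenius norm. The sum of any $p$ of its eigenvalues is at most $p+(n+1)\sqrt\zeta$.

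Fix a set $J$ of $m+1$ indices. Let $\Pi$ project onto the span of the other $n-m$ vectors. The eigenvalue bound gives
$$\sum_{i=1}^{n+1}\|\Pi\nu_i\|^2\le n-m+(n+1)\sqrt\zeta+\#\{\text{bad indices}\}.$$
The indices outside $J$ contribute exactly $n-m$. For $i\in J$, the Schur complement formula shows that $\|\Pi\nu_i\|^2$ has the law of $1-s_n(X)/s_m(X)$. Taking expectations,
$$\mathbb E\Big[1-\frac{s_n(X)}{s_m(X)}\Big]\le\frac{(n+1)(\sqrt\zeta+\zeta)}{m+1}. \tag{A.1}$$
Choose $m=\lceil\zeta^{1/4}n\rceil$. Then $m=o(n)$, and the right side tends to zero.

**Separating a correction from the sample.** Define
$$\xi_y=k_y-\sum_{i<n}w_i^{(n-1)}(y)k_{X_i},\qquad A_0=\{y:\|w^{(n-1)}(y)\|\le1\}.$$
The normal equations give
$$\xi_y(y)=t_{n-1}(y)=\|\xi_y\|^2+\eta\|w^{(n-1)}(y)\|^2,\qquad \xi_y(X_i)=\eta\,w_i^{(n-1)}(y). \tag{A.2}$$
By block inversion, the last coordinate of $w=w^{(n)}(X)$ is
$$a=\frac{\xi_{X_n}(X)}{s_{n-1}(X_n)},$$
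and its other coordinates form the vector $w^{(n-1)}(X)-a\,w^{(n-1)}(X_n)$.

If $X,X_n\in A_0$, then $1+\|w\|^2\le3(1+a^2)$. Hence $\ell(a)\le6a^2/(1+\|w\|^2)$. Exchangeability of the training inputs yields
$$n\,\mathbb E\int_{A_0}\!\int_{A_0}\ell\Big(\frac{\xi_y(x)}{s_{n-1}(y)}\Big)d\mu(x)\,d\mu(y)\le6\,\mathbb E\frac{\|w\|^2}{1+\|w\|^2}\to0. \tag{A.3}$$

By (A.1) and the assumption on $\eta$, we have $t_{n-1}(X)/s_m(X)\to1$ in probability. For $\zeta'\to0$ slowly enough, the set
$$A=A_0\cap\{0<s_m\le(1+\zeta')t_{n-1}\}$$
has expected measure tending to one. Markov's inequality gives events of probability tending to one on which $\mu(A^c)$, and $n$ times the double integral in (A.3), are uniformly $o(1)$.

Fix the first $n-1$ inputs in such an event, and set
$$E=\operatorname{span}\{k_{x_1},\dots,k_{x_m}\},\qquad u_y=\frac{\xi_y}{t_{n-1}(y)}.$$
Then $h\le t_m$. Equation (A.2) gives $u_y(y)=1$ and $\|u_y\|_*^2\le1/t_{n-1}(y)$, which proves (4.1). On $A$, replacing $s_{n-1}$ by $t_{n-1}$ increases the integrand of (A.3) by a factor of at most $(1+\zeta')^2$. Thus (C1) holds. Both conclusions survive enlarging $E$ by $o(n)$ dimensions and removing a set of vanishing measure from $A$.

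**Removing the remaining large eigenvalues.** Suppose now that $s_{n-1}(X)=O_{\mathbb P}(1)$. Equation (A.1) gives $t_m(X)=O_{\mathbb P}(1)$.

Condition on the first $m$ inputs. For $\eta>0$, put
$$y_x=\Big(I+\eta^{-1}\sum_{i\le m}k_{X_i}\otimes k_{X_i}\Big)^{-1/2}k_x.$$
For $\eta=0$, let $y_x$ be the projection of $k_x$ onto $E^\perp$. In both cases $y_x-k_x\in E$, $\|y_x\|^2=t_m(x)$, and
$$t_n(x)=\min_\beta\Big\{\Big\|y_x-\sum_{m<i\le n}\beta_iy_{X_i}\Big\|^2+\eta\|\beta\|^2\Big\}.$$

Let $N=n-m$, $A_1=\{t_m\le L\}$, and $\Sigma=\int_{A_1}y_x\otimes y_x\,d\mu$. In the last minimum, use
$$\beta_i=\mathbb I\{X_i\in A_1\}\langle y_{X_i},q\rangle,\qquad q=\big((L+1)I+N\Sigma\big)^{-1}y_x.$$
Averaging over the other $N$ inputs gives
$$\begin{aligned}\mathbb E\,t_n(x)&\le\|y_x\|^2-2N\langle y_x,\Sigma q\rangle+N^2\|\Sigma q\|^2+N(L+1)\langle q,\Sigma q\rangle\\&=t_m(x)-N\langle y_x,\Sigma q\rangle.\end{aligned}$$
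Write $\tau_j$ for the eigenvalues of $\Sigma$. Integrating over $A_1$ and then over the first $m$ inputs, we obtain
$$\mathbb E\sum_j\frac{N\tau_j^2}{L+1+N\tau_j}\le(L+1)\,\mathbb E\Big[1-\frac{s_n(X)}{s_m(X)}\Big].$$
For $0<c\le1$, each eigenvalue above $c/N$ contributes at least $c^2/(N(L+2))$. Let $L\to\infty$ and $c\to0$ slowly. By (A.1), with probability tending to one there are only $o(n)$ such eigenvalues.

Add their eigenvectors to $E$, and replace $A$ by $A\cap A_1$. For $v\perp E$, we have $v(x)=\langle v,y_x\rangle$. Hence $\Lambda\le c/N$.

It remains to preserve boundedness in probability when the inputs are fixed. Since $t_m(X)=O_{\mathbb P}(1)$, there is a nonnegative increasing function $\varphi$, tending to infinity, with $\sup_n\mathbb E\varphi(t_m(X))\le1$. With probability at least $3/4$, we have $\int\varphi(t_m)\,d\mu\le4$. Intersect this event with the preceding ones. The intersection has probability at least $2/3$ for large $n$. Every sequence of choices from it satisfies $\mu(A_1)\to1$ and $h(X)\le t_m(X)=O_{\mathbb P}(1)$. This proves (4.2). □
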